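\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\rw}{rw}

\begin{document}
\title{MultiSPOT: Tight guarantees for selection of prototypes\\ shared by many distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to select one small weighted set of prototypes that represents many target distributions, that is, a sparse Wasserstein barycenter. For one target the objective is submodular, but for two it is not even weakly submodular. We determine how well polynomial-time algorithms that use $Lk$ prototypes can compete with the best $k$ prototypes. For optimal transport similarity, the approximation threshold is $1-e^{-L}L^{\lfloor L\rfloor}/\lfloor L\rfloor!$ for every $L\ge1$. In particular, it is $1-1/e$ when no extra prototypes are allowed. For the Wasserstein cost $W_p^p$ with $1\le p\le2$, we obtain a $(1+\eps)$-approximation with $O(k/\eps^2)$ prototypes, in every metric space and for any number of targets. We also prove that this order is optimal unless $\mathrm{NP}=\mathrm{RP}$. By contrast, $O(k\log(1/\eps))$ prototypes are known to suffice for one target.
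\end{abstract}

\section{Introduction}
A few weighted examples often make a more useful description of a dataset than a fitted model, since they can be inspected, stored and reused \cite{BT11,KKK16}. In many applications the same summary has to serve several datasets, which may come from different hospitals, devices or demographic groups. Pooling the datasets is not satisfactory. A prototype may then receive a large weight although it resembles nothing in most of them.

Gurumoorthy, Jawanpuria and Mishra \cite{SPOT} introduced the SPOT framework for a single target. It seeks a distribution on at most $k$ source points with the largest optimal transport (OT) similarity to the target. The weights can be eliminated from this problem, and what remains is a submodular facility location function. Greedy selection therefore attains a fraction $1-1/e$ of the optimum, or $1-e^{-L}$ if it may choose $Lk$ prototypes \cite{NWF78}. The transport cost itself behaves similarly: after a constant-factor initialization, $O(k\log(1/\eps))$ greedy steps give a $(1+\eps)$-approximation \cite{HT16}.

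The first research direction proposed in \cite{SPOT} is to extend the framework to sparse Wasserstein barycenters of multiple distributions. The weights can then no longer be eliminated, because every target has to be transported to the same weight vector. Existing algorithms for sparse barycenters either lose a constant factor in the cost, or reach $1+\eps$ only in low dimension and with an enlarged support \cite{YD24,SMYD24,CMSD26}.

In this paper we call the extended problem MultiSPOT and determine its approximability. For $L\ge1$, let
\begin{equation}\label{eq:rho}
\rho(L):=\E\min\Big\{1,\frac{\Poi(L)}{L}\Big\}=1-\frac{e^{-L}L^{\lfloor L\rfloor}}{\lfloor L\rfloor!},
\end{equation}
where $\Poi(L)$ is a Poisson variable of mean $L$. Thus $\rho(1)=1-1/e$, and $1-\rho(L)\sim(2\pi L)^{-1/2}$ as $L\to\infty$. Our contributions are the following.
\begin{itemize}
\item For arbitrary nonnegative similarities and any number of targets, we attain a fraction $\rho(L)-\eps$ of the best $k$-prototype value with $Lk$ prototypes (Theorem~\ref{thm:sim}). The ratio of SPOT thus survives the loss of submodularity, up to $\eps$.
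\item Our main algorithmic result concerns the Wasserstein cost. In every metric space we obtain a $(1+\eps)$-approximation with $O_p(k/\eps^{\max\{2,p\}})$ prototypes (Theorem~\ref{thm:cost}). This number does not depend on the dimension, the aspect ratio, or the number and sizes of the targets. The algorithm solves one linear program.
\item We prove matching hardness results (Theorem~\ref{thm:hard}). The ratio $\rho(L)$ is optimal for every $L\ge1$, and the order $k/\eps^2$ is optimal for $1\le p\le2$.
\item We extend the $O(k/\eps^2)$ guarantee to Euclidean $W_2$ barycenters with free support, in any dimension (Corollary~\ref{cor:free}).
\end{itemize}

Section~\ref{sec:background} collects the background. Section~\ref{sec:framework} presents the problem, the algorithms and their guarantees. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The paper is theoretical, and all proofs are in the appendix.

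\section{Background}\label{sec:background}
\subsection{Optimal transport (OT)}
Let $\Delta_m$ be the probability simplex in $\R^m$. Consider weights $w\in\Delta_m$ on source points $x_i$ and weights $q\in\Delta_n$ on target points $y_j$. The transport plans between them form the set
\[
\Gamma(w,q):=\{\gamma\in\R_+^{m\times n}:\gamma\mathbf1=w,\ \gamma^\top\mathbf1=q\}.
\]
For a metric $d$ and $p\ge1$, put $C_{ij}=d(x_i,y_j)^p$ and $W_p^p(w,q):=\min_{\gamma\in\Gamma(w,q)}\inner{C,\gamma}$. The distance $W_p$ satisfies the triangle inequality. By linear programming duality,
\begin{equation}\label{eq:dual}
W_p^p(w,q)=\max\{\inner{w,\varphi}+\inner{q,\psi}:\ \varphi_i+\psi_j\le C_{ij}\text{ for all }i,j\}.
\end{equation}
Optimal \emph{potentials} $\varphi,\psi$ satisfy $\varphi_i+\psi_j=C_{ij}$ on the support of every optimal plan.

\subsection{Prototype selection}
Given a similarity matrix $S\ge0$, such as $S_{ij}=\beta-C_{ij}$ with $\beta>\max_{ij}C_{ij}$, SPOT scores a nonempty set $P\subseteq[m]$ by
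\[
f(P)=\max_{w:\,\supp(w)\subseteq P}\ \max_{\gamma\in\Gamma(w,q)}\inner{S,\gamma}=\sum_jq_j\max_{i\in P}S_{ij}.
\]
The analysis of greedy selection uses the inequality $\sum_{i\in Q}[f(P\cup\{i\})-f(P)]\ge\alpha[f(P\cup Q)-f(P)]$. Submodularity gives it with $\alpha=1$. Weak submodularity asks for it with some $\alpha>0$.

\subsection{Gaussian and Rademacher widths}\label{sec:widths}
For a bounded nonempty set $T\subset\R^n$, let $\gw(T):=\E\sup_{x\in T}\inner{g,x}$, where $g$ is a standard Gaussian vector. Define $\rw(T)$ in the same way with independent uniform signs. For $e\in\R_+^n$, let $\clip_e$ be the coordinatewise projection onto $\prod_t[-e_t,e_t]$. We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Symmetrization} \cite{VW96}. For independent variables $I_t$ and a fixed, uniformly bounded class of functions $H$,
\[
\E\sup_H\sum_t\big(H(I_t)-\E H(I_t)\big)\le2\,\E\rw\big(\{(H(I_t))_t\}_H\big).
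\]
Moreover, $\rw(T)\le\sqrt{\pi/2}\,\gw(T)$.
\item[(F2)] \emph{The majorizing measure theorem} \cite{Tal05}. Up to universal constant factors, $\gw(T)$ equals
\[
\inf\ \sup_{x\in T}\sum_{l\ge0}2^{l/2}\operatorname{dist}(x,T_l).
\]
The distance is Euclidean, and the infimum is over subsets $T_l\subseteq T$ with $|T_0|=1$ and $|T_l|\le2^{2^l}$.
\item[(F3)] \emph{Covering a clipped subspace.} If $\mathcal V\subseteq\R^n$ is an affine subspace of dimension at most $s$, where $s\ge1$, and $0<\delta\le1$, then $\clip_e(\mathcal V)$ contains a Euclidean $\delta\|e\|_2$-net of size at most $(2/\delta)^{c_0s}$. Here $c_0\ge1$ is universal. This is the covering bound for VC-subgraph classes \cite[Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18]{VW96}, applied to the functions $t\mapsto\clip_1(v_t/e_t)$ under the probabilities $e_t^2/\|e\|_2^2$.
\end{enumerate}

\section{MultiSPOT framework}\label{sec:framework}
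\subsection{MultiSPOT problem formulation}
We are given source points $x_1,\dots,x_m$, targets indexed by $r\in[N]$, and coefficients $\lambda\in\Delta_N$. Target $r$ puts probability $q^r_j>0$ on the point $y^r_j$. It comes with a similarity matrix $S^r\ge0$, or with the cost matrix $C^r_{ij}=d(x_i,y^r_j)^p$. For $w\in\Delta_m$, define
\[
F(w):=\sum_r\lambda_r\max_{\gamma\in\Gamma(w,q^r)}\inner{S^r,\gamma},
\qquad
B(w):=\sum_r\lambda_rW_p^p(w,q^r).
\]
The prototypes of $w$ are the elements of its support. Our benchmarks are
\[
F_k^*:=\max_{|\supp(w)|\le k}F(w),\qquad B_k^*:=\min_{|\supp(w)|\le k}B(w).
\]
When $S^r=\beta-C^r$, we have $F=\beta-B$, so the two problems have the same optimizers. Their approximation ratios differ, and we treat both. All input numbers, including the $p$th powers of the pairwise distances, are assumed rational.

For $N=1$, maximizing $F$ is the SPOT problem. The next lemma shows that its analysis does not extend to $N=2$.

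\begin{lemma}[Failure of weak submodularity]\label{lem:nonsub}
Let $f(P):=\max\{F(w):\supp(w)\subseteq P\}$. There is an instance with two targets, a set $P$, and points $u,v$ such that
\[
f(P)=f(P\cup\{u\})=f(P\cup\{v\})<f(P\cup\{u,v\}).
\]
\end{lemma}

\subsection{A relaxed representation of the MultiSPOT objective}
We replace the support of $w$ by a vector $z\in\R_+^m$ and require
\begin{equation}\label{eq:lp}
\sum_iz_i\le k,\qquad w\in\Delta_m,\qquad\gamma^r\in\Gamma(w,q^r),\qquad\gamma^r_{ij}\le z_iq^r_j\quad\text{for all }r,i,j.
\end{equation}
These constraints are linear. Every solution with at most $k$ prototypes satisfies them, with $z$ the indicator of its support. After solving the relaxation, we discard the source points with $w_i=0$. The remaining points have $z_i>0$.

Both algorithms round (\ref{eq:lp}) by \emph{sorted sampling}. Its input is a set of source points with weights $w_i$ and intensities $\pi_i>0$. Call $\omega_i:=w_i/\pi_i$ the \emph{size} of $i$. Starting at $0$, lay out consecutive intervals of lengths $\pi_i$ in order of decreasing size. For $t=1,\dots,\lceil\sum_i\pi_i\rceil$, choose an independent uniform number in $[t-1,t)$, and let the draw $I_t$ be the point whose interval contains it. A number beyond the last interval gives a null draw, which contributes zero to all sums.

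\begin{lemma}[Sorted sampling]\label{lem:sample}
For every function $H$, we have $\E\sum_tH(I_t)=\sum_i\pi_iH(i)$. In every outcome,
\[
\Big|\sum_t\omega_{I_t}-\sum_iw_i\Big|\le\max_i\omega_i.
\]
\end{lemma}

\subsection{MultiSPOT optimization algorithms}
\subsubsection{SPOTround: maximizing the similarity.}
Algorithm~\ref{alg:round} guesses the few prototypes of weight above $\eps$ and samples the others. By Lemma~\ref{lem:sample}, the total weight is then at most $1+\eps$. A single rescaling makes it feasible for all targets.

\begin{algorithm}[ht]
\caption{SPOTround}\label{alg:round}
\begin{algorithmic}[1]
\STATE For each $Q\subseteq[m]$ with $|Q|\le\min\{k,1/\eps\}$, maximize $\sum_r\lambda_r\inner{S^r,\gamma^r}$ subject to (\ref{eq:lp}), $z_i=1$ for $i\in Q$, and $w_i\le\eps z_i$ for $i\notin Q$. Keep the best feasible solution and its set $Q$.
\STATE Apply sorted sampling to the points outside $Q$, with $\pi_i=Lz_i$.
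\STATE Give each $i\in Q$ weight $w_i/(1+\eps)$. For each draw, add $\omega_{I_t}/(1+\eps)$ to the weight of $I_t$.
\STATE Put the missing mass on any selected point (on any source point if none was selected). Return the resulting $\hat w\in\Delta_m$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance bound for SPOTround]\label{thm:sim}
Let $0<\eps<1$, and let $L\ge1$ with $Lk$ an integer. SPOTround solves $m^{O(1/\eps)}$ linear programs of polynomial size. It returns at most $Lk$ prototypes, and
\[
\E F(\hat w)\ge\frac{\rho(L)}{1+\eps}\,F_k^*.
\]
\end{theorem}

\subsubsection{SPOTanchor: minimizing the Wasserstein cost.}
A relative guarantee for $B$ is more demanding. Misplacing a tiny amount of mass can be very expensive if that mass has to cross between distant clusters. Algorithm~\ref{alg:anchor} therefore divides the source points into $O(k)$ regions around \emph{anchors}, and preserves the mass of each region exactly.

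\begin{algorithm}[ht]
\caption{SPOTanchor}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE Minimize $\sum_r\lambda_r\inner{C^r,\gamma^r}$ subject to (\ref{eq:lp}).
\STATE For each $(r,j)$, put $c^r_j=\sum_i\gamma^r_{ij}C^r_{ij}/q^r_j$ and form the ball $\{i:C^r_{ij}\le2c^r_j\}$. Scan the balls by increasing $c^r_j$, and keep each ball that is disjoint from those already kept. Choose one source point from each kept ball to form the anchor set $A$.
\STATE Assign each source point to a nearest anchor, and each anchor to itself. This gives regions $X_h$, $h\in A$. Let $M_h=\sum_{i\in X_h}w_i$, $a_i=d(x_i,A)$, and $D=\sum_iw_ia_i^p$.
\STATE Put $\mu_i=z_i+kw_ia_i^p/D$ (with $0/0=0$) and $n_h=1+\sum_{i\in X_h}\mu_i$.
\STATE Independently in each region, apply sorted sampling with $\pi_i=L(\mu_i+n_hw_i/M_h)$.
\STATE Start from zero weights. For each draw, add $\frac{L}{L+1}\omega_{I_t}$ to the weight of $I_t$. Add to each anchor $h$ the weight $\delta_h$ that brings the mass of $X_h$ to $M_h$. Return the resulting $\hat w$.
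\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance bound for SPOTanchor]\label{thm:cost}
For every $p\ge1$ there is a constant $C_p$ with the following property. In every metric space and for every $L\ge1$, SPOTanchor returns $\hat w\in\Delta_m$ with at most $10Lk$ prototypes such that
\[
\E W_p^p(\hat w,q^r)\le\big(1+C_pL^{-1/\max\{2,p\}}\big)\inner{C^r,\gamma^r}\qquad\text{for every }r\in[N].
\]
Consequently, for $0<\eps<1$, it achieves $\E B(\hat w)\le(1+\eps)B_k^*$ with $O_p(k/\eps^{\max\{2,p\}})$ prototypes, in time polynomial in the input size and $1/\eps$.
\end{theorem}

The sample $\hat w$ need not be close to $w$ on the scale of $\eps B_k^*$. In high dimension that could require exponentially many points. Instead, the proof compares the two through the potentials in (\ref{eq:dual}). A target potential splits into $O(k)$ cell averages and a local remainder. The constraint $\gamma^r_{ij}\le z_iq^r_j$ makes the sampling error of the remainder small, however many target points there are. The cell averages can be arbitrarily large, but we show that their effect can be clipped at a local scale.

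Both $F$ and $B$ can be evaluated by linear programming. Repeating the sampling and keeping the best output therefore turns the bounds in expectation into bounds with high probability, at an arbitrarily small further loss.

\subsection{Optimality of the guarantees}
\begin{theorem}[Hardness]\label{thm:hard}
Fix $L\ge1$, $p\ge1$ and $\eps>0$. In each of the following, it is NP-hard to distinguish the two cases.
\begin{enumerate}
\item[(a)] $F_k^*=1$, or every $w$ with at most $Lk$ prototypes has $F(w)\le\rho(L)+\eps$.
\item[(b)] $B_k^*=1$, or every $w$ with at most $Lk$ prototypes has $B(w)\ge1+(3^p-1)(1-\rho(L)-\eps)$.
\end{enumerate}
This holds even when $\lambda$ is uniform and each target is uniform on $k$ points.
\end{theorem}

Unless $\mathrm{NP}=\mathrm{RP}$, part (a) and Theorem~\ref{thm:sim} show that $\rho(L)$ is the exact threshold for randomized polynomial-time algorithms. Since $1-\rho(L)=\Theta(L^{-1/2})$, part (b) shows that a $(1+\eps)$-approximation of the cost needs $L=\Omega(\eps^{-2})$. This matches Theorem~\ref{thm:cost} for $1\le p\le2$.

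\subsection{Free-support barycenters as a special case of MultiSPOT}
The prototypes are often allowed to lie anywhere in Euclidean space. A standard discretization reduces this setting to ours.

\begin{corollary}\label{cor:free}
Let $p=2$ and $0<\eps<1$, and let the targets have $n$ points in total in a Euclidean space of any dimension. In time $n^{O(1/\eps)}$ times a polynomial in the input size, one can compute a distribution with $O(k/\eps^2)$ atoms whose expected cost is at most $1+\eps$ times that of the best distribution with $k$ freely placed atoms.
\end{corollary}

\section{Related works and discussion}\label{sec:related}
Table~\ref{tab} compares one target with many. The difference has a simple explanation. With one target, a redundant prototype can be given weight zero, so a target point loses only if no suitable prototype is selected. With many targets, a prototype that is redundant for one target is needed by another. In the hard instances, each target point is matched by about $\Poi(L)$ prototypes, and no choice of common weights corrects these fluctuations.

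\begin{table}[ht]
\centering
\caption{Polynomial-time guarantees relative to the best $k$ prototypes.}\label{tab}
\begin{tabular}{lcc}
\toprule
&One target \cite{SPOT,NWF78,HT16}&Many targets (tight)\\
\midrule
Similarity, $k$ prototypes&$1-1/e$&$1-1/e$\\
Similarity, $Lk$ prototypes&$1-e^{-L}$&$\rho(L)$\\
Prototypes for cost ratio $1+\eps$, $p\le2$&$O(k\log(1/\eps))$&$\Theta(k/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

Wasserstein barycenters were introduced in \cite{AC11}, and finding sparse ones is NP-hard \cite{BP21}. For the Euclidean $W_2^2$ cost, Yang and Ding \cite{YD24} obtain constant factors by clustering. They also obtain a factor $1+\eps$ with an enlarged support built from low-dimensional coresets. Given an approximation scheme for $k$-means, Song et al.\ \cite{SMYD24} obtain $5+\eps$ with $k$ atoms. Cheng et al.\ \cite{CMSD26} reach $3+\eps$ for fair $k$-means, with an algorithm that also applies to sparse barycenters. Theorem~\ref{thm:cost} does not improve these factors at exactly $k$ atoms. It determines how many more atoms are needed to remove the constant loss without a restriction on the dimension. Wang and Xie \cite{WX25} construct candidate supports that nearly preserve the sparse optimum, which leaves a mixed-integer program to be solved. Our theorem approximates programs of this kind.

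For one target and prescribed equal weights, submodularity of partial transport gives greedy guarantees \cite{KKO21,UniPROT}. After discretizing the weights, this property and the algorithm of \cite{KST09} offer another route to the case $L=1$ of Theorem~\ref{thm:sim}. For integer $L$, the constant $\rho(L)$ is the threshold of maximum multi-coverage \cite{BFGG22,BFF21}. The Poisson comparison in our proof of Theorem~\ref{thm:sim} comes from those works. Our hardness proof follows the scheme of Feige \cite{Fei98} and uses the blank questions of Feige and Kilian \cite{FK00}. It must additionally handle solutions that choose their own weights, and it must make every target test the entire solution.

The other ingredients also have precedents. Sorting before cutting into unit intervals is the device of Shmoys and Tardos \cite{ST93}. The anchors come from the filtering of Lin and Vitter \cite{LV92}, and the intensities extend sensitivity sampling \cite{LS10}. Concentration of dual variables has been used for coresets for capacitated clustering \cite{PSSW26}, where one side of the transport problem has only $k$ atoms. In Theorem~\ref{thm:cost}, both the fractional solution and the targets may have arbitrarily many atoms.

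\section{Conclusion}\label{sec:conclusion}
We have determined the trade-off between sparsity and accuracy for prototypes shared by many distributions. With $k$ prototypes, the similarity threshold is $1-1/e$, as for one target. With $Lk$ prototypes, the best achievable relative error is of order $L^{-1/2}$, both for the similarity and for the cost $W_p^p$ with $p\le2$.

\textbf{Future works}: The following questions remain open.
\begin{itemize}
\item Our hard instances have many targets. How does the threshold pass from $1-e^{-L}$ to $\rho(L)$ as $N$ grows?
\item For $p>2$, the number of prototypes needed lies between $\Omega(k/\eps^2)$ and $O_p(k/\eps^p)$. For Euclidean costs, we have not shown that $k/\eps^2$ is necessary.
\end{itemize}

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:nonsub}}
Take two targets, each uniform on $\{0,1\}$, with $\lambda_1=\lambda_2=1/2$. The source points are the strings $00,11,01,10$. In target $r$, a string has similarity zero to the point that differs from its $r$th bit. Its similarity to the other point is $2$ for the strings $00,11$ and $3$ for the strings $01,10$.

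Let $P=\{00,11\}$, $u=01$ and $v=10$. Then $f(P)=2$ and $f(P\cup\{u,v\})=3$. If $w$ is supported on $P\cup\{u\}$, the first target earns at most $(1+w_u)+2w_{11}$ and the second at most $(1+w_u)+2w_{00}$. The average of these bounds is $2$. The same argument applies to $v$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}
The expected number of draws in an interval equals its length, which gives the first claim. Let $\Omega(s)$ be the size of the point at position $s\ge0$, and let $\Omega(s)=0$ beyond the last interval. Then $\Omega$ is nonincreasing and $\int_0^\infty\Omega=\sum_iw_i$. Hence $\omega_{I_t}\ge\int_t^{t+1}\Omega$ for every $t$, and $\omega_{I_t}\le\int_{t-2}^{t-1}\Omega$ for $t\ge2$. Sum these inequalities and use $\Omega\le\max_i\omega_i$ on $[0,1)$.\qed

\subsection{Proof of Theorem~\ref{thm:sim}}
If $p_l=\Pr[\Poi(L)=l]$ and $p_{-1}=0$, then $(1-l/L)p_l=p_l-p_{l-1}$. Summing over $l\le\lfloor L\rfloor$ verifies the equality in (\ref{eq:rho}).

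Next, let $Z$ be a sum of independent variables with values in $[0,1/L]$, and suppose that $\E Z=\mu\le1$. We claim that
\begin{equation}\label{eq:poisson}
\E\min\{1,Z\}\ge\mu\rho(L).
\end{equation}
For a concave function $\phi$, consider the line through its values at $0$ and $1/L$. This line lies below $\phi$ on $[0,1/L]$ and above $\phi$ at all nonnegative multiples of $1/L$. Replacing a summand of mean $\nu$ by an independent copy of $\Poi(L\nu)/L$ therefore cannot increase $\E\min\{1,Z\}$. After all replacements, the expectation is $G(\mu):=\E\min\{1,\Poi(L\mu)/L\}$. The derivative $G''$ is $L^2$ times an expected second difference of a concave sequence, so $G$ is concave. Since $G(0)=0$ and $G(1)=\rho(L)$, the claim follows.

An optimal $k$-prototype solution is feasible in line 1 when $Q$ is its set of prototypes of weight above $\eps$. The retained fractional solution thus has value at least $F_k^*$. There are at most $\lceil L(k-|Q|)\rceil\le Lk-|Q|$ draws, which proves the support bound.

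Let $\tilde w$ be the vector of line 3 before division by $1+\eps$. All sizes are at most $\eps$, so $\|\tilde w\|_1\le1+\eps$ by Lemma~\ref{lem:sample}. Fix a target and omit its index. Form a matrix $\tilde\gamma$ from the rows of $\gamma$ indexed by $Q$, and for each draw add $\gamma_{I_t,\cdot}/\pi_{I_t}$ to row $I_t$. Its row sums are $\tilde w$.

If column $j$ has mass above $q_j$, keep only the $q_j$ units of largest similarity. The column then earns
\[
q_j\int_0^\infty\min\{1,Z_{j,\theta}\}\,d\theta,
\qquad
Z_{j,\theta}:=\frac1{q_j}\sum_{i:\,S_{ij}>\theta}\tilde\gamma_{ij}.
\]
By (\ref{eq:lp}), each draw contributes at most $1/L$ to $Z_{j,\theta}$. The contribution of $Q$ is a constant, which we cut into pieces of size at most $1/L$. Moreover, $\E Z_{j,\theta}=\sum_{i:S_{ij}>\theta}\gamma_{ij}/q_j\le1$. By (\ref{eq:poisson}), the trimmed matrix earns at least $\rho(L)\inner{S,\gamma}$ in expectation.

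After division by $1+\eps$, this matrix has row sums at most $\hat w$ and column sums at most $q$. Coupling the unused masses arbitrarily completes it to a plan in $\Gamma(\hat w,q)$. This does not reduce its value, since $S\ge0$. Averaging over the targets proves the theorem.\qed

\subsection{The width of a clipped sum}
The following estimate is used in the proof of Theorem~\ref{thm:cost}. Note that the subspace $\mathcal V$ is unbounded.

\begin{lemma}\label{lem:width}
Let $\bar p\ge2$, $p^*=\bar p/(\bar p-1)$ and $s\ge1$. Let $K\subset\R^n$ be bounded and nonempty, and let $\mathcal V$ be an affine subspace of dimension at most $s$. Let $\mathcal E\subset\R_+^n$ be a nonempty set of at most $2^s$ vectors, each with $\|e\|_{p^*}\le\sigma$. Then, for a universal constant $C$,
\[
\rw\big(\{\clip_e(y+v):y\in K,\ v\in\mathcal V,\ e\in\mathcal E\}\big)\le C\big(\gw(K)+\sigma s^{1/\bar p}\big).
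\]
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. Put $\theta=\sigma s^{-1/p^*}$, and replace every $e$ by its coordinatewise minimum with $\theta$. Each clipped vector moves in $\ell_1$ by at most
\[
\sum_t(e_t-\theta)_+\le\sigma^{p^*}\theta^{1-p^*}=\sigma s^{1/\bar p},
\]
so the Rademacher width changes by at most this amount. The new vectors $e$ have Euclidean norm at most $\sigma_2:=(\theta^{2-p^*}\sigma^{p^*})^{1/2}$, and $\sigma_2\sqrt s=\sigma s^{1/\bar p}$. Let $T$ be the new set of clipped vectors. By (F1), it suffices to show that $\gw(T)=O(\gw(K)+\sigma_2\sqrt s)$.

Let $(K_l)$ be any sequence for $K$ as in (F2), and let $l_0$ be the least integer with $2^{l_0}\ge c_0s$. For $l\ge l_0$, $y\in K_l$ and $e\in\mathcal E$, (F3) gives a net of $\clip_e(y+\mathcal V)$ with at most $2^{2^l}$ points and radius $2\sigma_2 2^{-2^l/(c_0s)}$. Let $T_{l+2}$ be the union of these nets. It has at most $2^{3\cdot2^l}\le2^{2^{l+2}}$ points. Since $\clip_e$ is $1$-Lipschitz,
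\[
\operatorname{dist}\big(\clip_e(y+v),T_{l+2}\big)\le\operatorname{dist}(y,K_l)+2\sigma_2 2^{-2^l/(c_0s)}
\qquad\text{for all }y\in K,\ v\in\mathcal V,\ e\in\mathcal E.
\]
For $l<l_0+2$, let $T_l$ be a single point of $T$. It is within $2\sigma_2$ of all of $T$. Multiplying by $2^{l/2}$ and summing gives
\[
\sup_{x\in T}\sum_l2^{l/2}\operatorname{dist}(x,T_l)\le2\sup_{y\in K}\sum_l2^{l/2}\operatorname{dist}(y,K_l)+O(\sigma_2\sqrt s).
\]
Take the infimum over $(K_l)$ and apply (F2) to both sides.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}
Fix a target and omit its index. Write $d_{ij}=d(x_i,y_j)$, $\Lambda=\inner{C,\gamma}$, $W=W_p^p(\hat w,q)$ and $\bar p=\max\{2,p\}$. The symbol $\lesssim$ hides constants that depend only on $p$. In a formula about a source point $i$, the letter $h$ denotes the anchor of its region. The index $t$ runs over the draws in all regions.

\paragraph{Step 1: bounds that hold in every outcome.}
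By Markov's inequality, the ball of $(r,j)$ carries at least half of column $j$ of $\gamma^r$. By (\ref{eq:lp}), its $z$-mass is at least $1/2$. Hence $|A|\le2k$. Every ball meets a kept ball of no larger radius, so $d(y_j,A)\le3(2c_j)^{1/p}$. Using $a_i\le d_{ij}+d(y_j,A)$, we get
\begin{equation}\label{eq:anchor}
\sum_jq_jd(y_j,A)^p\lesssim\Lambda,\qquad D=\sum_{i,j}\gamma_{ij}a_i^p\lesssim\Lambda.
\end{equation}
We have $\sum_i\mu_i\le2k$, and so $\sum_hn_h\le4k$. Region $h$ has $\lceil L(2n_h-1)\rceil\le2Ln_h$ draws. There are thus at most $8Lk$ draws and at most $10Lk$ prototypes.

Define
\[
\tau:=\frac{D}{Lk},\qquad\bar a_h:=\Big(\frac{4Ln_h\tau}{M_h}\Big)^{1/p},\qquad b_i:=a_i+\bar a_h.
\]
The choice of the intensities gives
\begin{equation}\label{eq:sizes}
\omega_i\le\frac{M_h}{Ln_h},\qquad\omega_ia_i^p\le\tau,\qquad\omega_ib_i^p\lesssim\tau,\qquad\frac{\gamma_{ij}}{\pi_i}\le\frac{q_j}{L}.
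\end{equation}
By Lemma~\ref{lem:sample}, the sizes drawn in region $h$ sum to within $M_h/L$ of $M_h$. Therefore $0\le\delta_h\le2M_h/L$, and $\hat w\in\Delta_m$. Counting the draws also gives
\begin{equation}\label{eq:radius}
\sum_{i\in X_h}\hat w_ia_i^p\le2Ln_h\tau=\tfrac12M_h\bar a_h^p,\qquad\sum_hM_h\bar a_h^p\le16D.
\end{equation}
Moving all mass to the anchors turns $\hat w$ and $w$ into the same distribution. Hence $W^{1/p}\le(8D)^{1/p}+D^{1/p}+\Lambda^{1/p}$, and in every outcome
\begin{equation}\label{eq:crude}
W\le C_0\Lambda,
\end{equation}
where $C_0$ depends only on $p$. In particular, we may assume $\Lambda>0$.

\paragraph{Step 2: the potentials.}
Choose an optimal plan and optimal potentials $\varphi,\psi$ for $(\hat w,q)$. For $i\in\supp(\hat w)$, let $\ell_i$ be the shortest distance over which this plan moves mass from $x_i$. Define $\ell'_j$ in the same way for $y_j$. Then
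\begin{equation}\label{eq:lengths}
\sum_i\hat w_i\ell_i^p\le W,\qquad\sum_jq_j(\ell'_j)^p\le W.
\end{equation}
We use the inequality $(s+\Delta)^p-s^p\le p\Delta(s+\Delta)^{p-1}$ for $s,\Delta\ge0$. The dual constraint is tight on the shortest edge of the plan at $i'$, and likewise at $j'$. Dual feasibility and the triangle inequality then give
\begin{align}
\varphi_i-\varphi_{i'}&\le p\Delta(\Delta+\ell_{i'})^{p-1}&&\text{if }i,i'\in\supp(\hat w)\text{ and }d(x_i,x_{i'})\le\Delta,\label{eq:phi}\\
\psi_j-\psi_{j'}&\le p\Delta(\Delta+\ell'_{j'})^{p-1}&&\text{if }d(y_j,y_{j'})\le\Delta.\label{eq:psi}
\end{align}
For every source point, sampled or not, define
\[
V_i:=\sum_j\frac{\gamma_{ij}}{w_i}(d_{ij}^p-\psi_j),\qquad\bar d_i:=\Big(\sum_j\frac{\gamma_{ij}}{w_i}d_{ij}^p\Big)^{1/p}.
\]
Then $\sum_iw_i\bar d_i^p=\Lambda$ and $\sum_iw_iV_i=\Lambda-\inner{q,\psi}$. Consequently,
\begin{equation}\label{eq:gap}
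W-\Lambda=\sum_i\hat w_i\varphi_i-\sum_iw_iV_i.
\end{equation}
Average the constraints $\varphi_{i'}\le d_{i'j}^p-\psi_j$ with weights $\gamma_{ij}/w_i$. By the inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:V}
\varphi_{i'}\le V_i+p\Delta(\Delta+\bar d_i)^{p-1}\qquad\text{if }d(x_i,x_{i'})\le\Delta.
\end{equation}
In particular, $\varphi_i\le V_i$.

\paragraph{Step 3: clipping.}
By (\ref{eq:radius}), the points of $X_h\cap\supp(\hat w)$ with $a_i\le\bar a_h$ have $\hat w$-mass at least $M_h/2$. Let $i(h)$ minimize $\ell_i$ among them, and put $\Phi_h=\varphi_{i(h)}$. Then $d(x_i,x_{i(h)})\le b_i$ for all $i\in X_h$. By (\ref{eq:crude}) and (\ref{eq:lengths}), $\sum_hM_h\ell_{i(h)}^p\le2C_0\Lambda$.

Round each $M_h\ell_{i(h)}^p$ up to a multiple of $2C_0\Lambda/k$, and write the result as $M_hR_h^p$. The vector $R=(R_h)$ belongs to the deterministic set
\[
\mathcal N:=\Big\{R\in\R_+^A:\ M_hR_h^p=\nu_h\frac{2C_0\Lambda}{k}\text{ for integers }\nu_h\ge0\text{ with }\sum_h\nu_h\le3k\Big\}.
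\]
We have $|\mathcal N|\le2^{5k}$, and $\sum_hM_hR_h^p\lesssim\Lambda$ for every $R\in\mathcal N$. Define
\[
E_i(R):=p\,b_i(b_i+\bar d_i+R_h)^{p-1},\qquad H_i:=\clip_{E_i(R)}(V_i-\Phi_h).
\]
By (\ref{eq:V}), $V_i-\Phi_h\ge-E_i(R)$ for every $i$, so $H_i\le V_i-\Phi_h$. For $i\in\supp(\hat w)$, inequality (\ref{eq:phi}) gives $\varphi_i-\Phi_h\le E_i(R)$. Since also $\varphi_i\le V_i$, we get $\varphi_i-\Phi_h\le H_i$.

If $\delta_h>0$, then (\ref{eq:phi}) gives $\varphi_h-\Phi_h\le p(\bar a_h+R_h)^p$. Hence
\[
\sum_h\delta_h(\varphi_h-\Phi_h)\lesssim\frac{\Lambda}{L},\qquad\text{and also}\qquad\sum_iw_i|H_i|\le p\sum_iw_i(b_i+\bar d_i+R_h)^p\lesssim\Lambda.
\]
The vectors $\hat w$ and $w$ give the same mass to each region. We may therefore subtract $\Phi_h$ from both $\varphi_i$ and $V_i$ in (\ref{eq:gap}). This yields
\begin{equation}\label{eq:process}
W-\Lambda\le\frac{L}{L+1}\Big(\sum_t\omega_{I_t}H_{I_t}-\sum_iw_iH_i\Big)+O_p(\Lambda/L).
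\end{equation}

\paragraph{Step 4: a deterministic class that contains $H$.}
Partition the target points into at most $2k$ cells by their nearest anchor. Write $\psi=\bar\psi+u$, where $\bar\psi_j$ is the $q$-average of $\psi$ over the cell of $j$. Draw $J$ from $q$, and draw $J'$ from $q$ conditioned on the cell of $J$. Then $J'$ also has law $q$. Put $\Delta=d(y_J,y_{J'})$, and let $\|\cdot\|_{L^p}$ refer to the law of $(J,J')$. By (\ref{eq:anchor}), $\|\Delta\|_{L^p}\lesssim\Lambda^{1/p}$.

For every vector $\xi$, inequality (\ref{eq:psi}) and H\"older's inequality give
\[
\inner{\xi,u}=\E_{J,J'}\Big[\frac{\xi_J}{q_J}(\psi_J-\psi_{J'})\Big]\le p\,\Big\|\frac{\xi_J}{q_J}\Delta\Big\|_{L^p}\,\big\|\Delta+\ell'_J+\ell'_{J'}\big\|_{L^p}^{p-1}.
\]
By (\ref{eq:crude}) and (\ref{eq:lengths}), for a suitable $C_1=C_1(p)$ the vector $u$ belongs to the bounded deterministic set
\[
\mathcal U:=\big\{u:\ \inner{\xi,u}\le C_1\Lambda^{1-1/p}\,\|\xi_J\Delta/q_J\|_{L^p}\text{ for all }\xi\big\}.
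\]
Next consider the vectors $v$ with $v_i=\sum_j(\gamma_{ij}/w_i)(d_{ij}^p-\bar\psi_j)-\Phi_h$. As the cell averages and the numbers $\Phi_h$ range over $\R$, these vectors form a deterministic affine space $\mathcal V$ of dimension at most $4k$. Thus $H$ belongs to the class
\[
\mathcal H:=\Big\{\,i\mapsto\clip_{E_i(R)}\Big(v_i-\sum_j\frac{\gamma_{ij}}{w_i}u_j\Big):\ v\in\mathcal V,\ u\in\mathcal U,\ R\in\mathcal N\Big\},
\]
which does not depend on the draws.

Take the supremum over $\mathcal H$ in (\ref{eq:process}), and apply Lemma~\ref{lem:sample} and (F1). Conditionally on the draws, the vectors $(\omega_{I_t}H_{I_t})_t$ have the form required by Lemma~\ref{lem:width}, with $s=5k$ and
\[
K=\Big\{\Big(-\sum_j\frac{\gamma_{I_tj}}{\pi_{I_t}}u_j\Big)_t:u\in\mathcal U\Big\},\qquad e^R=\big(\omega_{I_t}E_{I_t}(R)\big)_t.
\]
We conclude that
\begin{equation}\label{eq:two}
\E W-\Lambda\lesssim\frac{\Lambda}{L}+\E\gw(K)+k^{1/\bar p}\,\E\max_{R\in\mathcal N}\|e^R\|_{p^*}.
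\end{equation}

\paragraph{Step 5: the two remaining terms.}
Let $g_t$ be independent standard Gaussians, and put $\xi_j=-\sum_tg_t\gamma_{I_tj}/\pi_{I_t}$. For fixed $j$, the variables $\chi_t=\gamma_{I_tj}/(\pi_{I_t}q_j)$ are independent. They lie in $[0,1/L]$ by (\ref{eq:sizes}), and their means sum to $1$. In particular, $\E\exp(\sum_t\chi_t)\le\exp(e-1)$. It follows that
\[
\E|\xi_j/q_j|^p\lesssim\E\Big(\sum_t\chi_t^2\Big)^{p/2}\le L^{-p/2}\,\E\Big(\sum_t\chi_t\Big)^{p/2}\lesssim L^{-p/2}.
\]
By the definition of $\mathcal U$ and Jensen's inequality,
\[
\E\gw(K)=\E\sup_{u\in\mathcal U}\inner{\xi,u}\lesssim\Lambda^{1-1/p}L^{-1/2}\|\Delta\|_{L^p}\lesssim\Lambda L^{-1/2}.
\]

For the last term, put $s_i=b_i+\bar d_i+R_h$. Since $b_i\le s_i$ and $\bar p\ge p$,
\[
\omega_iE_i(R)=p(\omega_ib_i^p)^{1/p}(\omega_is_i^p)^{1-1/p}\le p(\omega_ib_i^p)^{1/\bar p}(\omega_is_i^p)^{1/p^*}\lesssim\tau^{1/\bar p}(\omega_is_i^p)^{1/p^*}.
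\]
There are at most $8Lk$ draws, and the sizes drawn in region $h$ sum to at most $2M_h$. So, uniformly over $R\in\mathcal N$,
\[
\sum_t\omega_{I_t}s_{I_t}^p\lesssim Lk\tau+\sum_hM_hR_h^p+\sum_t\omega_{I_t}\bar d_{I_t}^p\lesssim\Lambda+\sum_t\omega_{I_t}\bar d_{I_t}^p.
\]
The final sum has expectation $\Lambda$. By Jensen's inequality and $k\tau=D/L\lesssim\Lambda/L$,
\[
k^{1/\bar p}\,\E\max_{R\in\mathcal N}\|e^R\|_{p^*}\lesssim(k\tau)^{1/\bar p}\Lambda^{1/p^*}\lesssim\Lambda L^{-1/\bar p}.
\]
Substituting into (\ref{eq:two}) gives $\E W\le(1+C_pL^{-1/\bar p})\Lambda$. Finally, $\sum_r\lambda_r\inner{C^r,\gamma^r}\le B_k^*$, so the choice $L=\lceil(C_p/\eps)^{\bar p}\rceil$ proves the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Auxiliary notation in this subsection is local. We construct a source set $X$, an integer $k$, and maps $G_1,\dots,G_N$, each from $X$ to a set of $k$ \emph{bins}. For a distribution $w$ on $X$, put
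\[
\operatorname{val}(w):=\frac1N\sum_r\sum_{\text{bins }b}\min\Big\{\frac1k,\ w\big(G_r^{-1}(b)\big)\Big\}.
\]
We show that it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some set of $k$ source points is mapped bijectively by every $G_r$.
\item[] \textsc{No}: $\operatorname{val}(w)\le\rho(L)+\eps$ whenever $|\supp(w)|\le Lk$.
\end{itemize}
The construction uses integers $s\ge L$, $H$ and $K$, with $s$ dividing $H$, and rational numbers $\eta,\delta\in(0,1)$. They depend only on $L$ and $\eps$, and are chosen at the end.

\paragraph{Step 1: a game with weakly correlated questions.}
Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\zeta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates a fraction $\zeta$ of the clauses \cite{Fei98}.

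In the basic game, the first player receives a uniform clause and answers with one of its seven satisfying assignments. With probability $\eta$, the second player receives a uniform variable of that clause and must give it the same value. Otherwise the second player receives a blank and must answer $0$. The value of this game is $1$ in the satisfiable case and at most $1-\eta\zeta/3$ in the other case.

By the parallel repetition theorem \cite{Raz98}, the value of a game of value below $1$ decays exponentially under repetition, at a rate that depends only on the gap and the sizes of the answer sets. A constant number of repetitions therefore makes the value at most $\delta$ in the second case. In the repeated game, the first question $v$ is uniform on a set $V$, and we call the second question $u$. The answer sets $\Sigma$ and $\Sigma'$ have constant size. Answers $(\alpha,\alpha')$ win exactly when $\alpha'=\pr_{v,u}(\alpha)$, for a map $\pr_{v,u}:\Sigma\to\Sigma'$.

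For every function $f$ on $V$,
\begin{equation}\label{eq:mix}
\Var\big(\E[f(v)\mid u]\big)\le\eta\Var f.
\end{equation}
Indeed, let $J$ be the set of nonblank coordinates. The question $u$ is a function of $(J,v_J)$ and independent randomness. Let $f=\sum_Tf_T$ be the orthogonal (Efron--Stein) decomposition over the independent coordinates of $v$. Then the left side is at most $\E_J\Var(\E[f\mid v_J])=\sum_{T\ne\emptyset}\eta^{|T|}\E f_T^2\le\eta\Var f$.

\paragraph{Step 2: the construction.}
A \emph{test} is a tuple $(u,v_1,\dots,v_s)$, obtained by drawing $u$ and then drawing $v_1,\dots,v_s$ independently given $u$. The formula is regular, and $s$, $\eta$ and the number of repetitions are constants. The probabilities of the tests thus have a common denominator of polynomial size. We represent their law as the uniform distribution on a multiset $\mathcal T$ of polynomial size. Each $v_l$ is uniform on $V$. With $D=|\mathcal T|/|V|$, we can therefore fix for every $l\in[s]$ a bijection
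\[
\mathcal T\to V\times\Z_D,\qquad e\mapsto(v_l(e),\iota_l(e)).
\]

A \emph{site} is an element of $[H]\times V\times\Z_D$. Let $k$ be the number of sites. The source points are the pairs $(\theta,\alpha)$ of a site $\theta$ and a label $\alpha\in\Sigma$.

There is one map $G_r$ for each choice of a permutation of $[H]$, a shift $\tau\in\Z_D^H$, and a function $g:\Sigma'\to\Z_s$. The number of maps is polynomial. Cut the permutation into consecutive blocks of length $s$. Each block $(a_1,\dots,a_s)$ and test $e=(u,v_1,\dots,v_s)\in\mathcal T$ determine a \emph{team} of sites
\[
\theta_l=(a_l,\ v_l,\ \iota_l(e)+\tau_{a_l}),\qquad l\in[s].
\]
The teams partition the sites. Give each team $s$ bins of its own, indexed by $\Z_s$, so that there are $k$ bins in total. The map $G_r$ sends $(\theta_l,\alpha)$ to bin $l+g(\pr_{v_l,u}(\alpha))$ of its team.

If the formula is satisfiable, label each site $(a,v,c)$ with the answer to $v$ in a perfect strategy. The labels within a team have the same projection, so they occupy its $s$ bins. This is the \textsc{Yes} case.

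\paragraph{Step 3: reduction to independent loads.}
Suppose that the game has value at most $\delta$, and let $|\supp(w)|\le Lk$. For a site $\theta$, let $\Sigma_\theta$ be its set of labels of positive weight, and let $W_\theta=k\sum_\alpha w_{\theta,\alpha}$. For a uniform site, $\E|\Sigma_\theta|\le L$ and $\E W_\theta=1$.

Choose a map, one of its teams, and a bin $b\in\Z_s$ uniformly at random. Then
\[
\operatorname{val}(w)=\E\min\Big\{1,\sum_{l=1}^sZ_l\Big\},\qquad
Z_l:=\min\Big\{1,\ k\sum_\alpha w_{\theta_l,\alpha}\mathbf1\big[l+g(\pr_{v_l,u}(\alpha))=b\big]\Big\}.
\]
The test, the block, the third coordinates of the sites, $g$ and $b$ are mutually independent. The third coordinates are independent and uniform, because of the shift. We now change this experiment twice.

First, make $a_1,\dots,a_s$ independent and uniform, instead of distinct, and keep the third coordinates independent and uniform. This changes the expectation by at most $s^2/H$. Now every $\theta_l$ is a uniform site, and the sites are independent and identically distributed given $u$.

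Second, replace $g$ in the definition of $Z_l$ by an independent copy $g_l$. Say that a \emph{collision} occurs if the sets $\pr_{v_l,u}(\Sigma_{\theta_l})$ are not pairwise disjoint. Given $u$ and the sites, the replacement leaves the law of $(Z_l)$ unchanged unless there is a collision.

To bound the probability of a collision, consider the following strategy. The first player extends $v$ to a random site $\theta_1$ and answers with a uniform label from $\Sigma_{\theta_1}$. The second player samples $\theta_2$ given $u$, picks a uniform label from $\Sigma_{\theta_2}$, and answers with its projection. A player whose list is empty answers arbitrarily. If the two lists have size at most $K$ and their projections meet, the players win with probability at least $K^{-2}$. That event therefore has probability at most $K^2\delta$. By Markov's inequality and a union bound, a collision has probability at most $sL/K+s^2K^2\delta$.

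\paragraph{Step 4: unequal weights do not help.}
After the two changes, the variables $Z_l\in[0,1]$ are independent and identically distributed given $u$. Put $\mu_u=\E[Z_1\mid u]$ and $\beta_u=\Pr[Z_1>0\mid u]$. Each label lands in the chosen bin with probability $1/s$, so
\[
\mu_u\le\E\big[\min\{1,W_{\theta_1}/s\}\mid u\big],\qquad\beta_u\le\E\big[\min\{1,|\Sigma_{\theta_1}|/s\}\mid u\big].
\]
Average the two integrands over the first and third coordinates of the site. This gives functions of $v_1$ with values in $[0,1]$ and means at most $1/s$ and $L/s$. By (\ref{eq:mix}),
\begin{equation}\label{eq:excess}
\E(\mu_u-1/s)_+\le\sqrt\eta,\qquad\E(\beta_u-L/s)_+\le\sqrt\eta.
\end{equation}

Fix $u$. If $\beta_u>L/s$, independently set each $Z_l$ to zero with the probability that reduces $\Pr[Z_l>0]$ to $L/s$. If the mean still exceeds $1/s$, scale the variables down until it equals $1/s$. Call the resulting variables $Z'_l$. Since $Z_l\le1$, these operations reduce $\E\min\{1,\sum_lZ_l\}$ by at most $s(\beta_u-L/s)_++s(\mu_u-1/s)_+$.

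Using fresh independent randomness, enlarge each event $\{Z'_l>0\}$ to an event $A_l$ of probability exactly $L/s$. The pairs $(Z'_l,\mathbf1_{A_l})$ are independent. Moreover, $Z'_l=0$ outside $A_l$, and $\E[Z'_l\mid A_l]\le1/L$. Condition on the indicators of these events and apply Jensen's inequality:
\[
\E\min\Big\{1,\sum_lZ'_l\Big\}\le\E\min\Big\{1,\frac{\operatorname{Bin}(s,L/s)}{L}\Big\}\le\rho(L)+\frac{L^2}{s}.
\]
The last step uses Le Cam's bound $L^2/s$ on the total variation distance between $\operatorname{Bin}(s,L/s)$ and $\Poi(L)$. Collecting the errors and using (\ref{eq:excess}), we obtain
\[
\operatorname{val}(w)\le\rho(L)+\frac{L^2}{s}+2s\sqrt\eta+\frac{s^2}{H}+\frac{sL}{K}+s^2K^2\delta.
\]
Choose first $s$, then $\eta$, $H$ and $K$, and finally $\delta$, so that each error term is at most $\eps/5$. This is the \textsc{No} case.

\paragraph{Step 5: the transport instances.}
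Let $\lambda_r=1/N$, and let target $r$ be uniform on $k$ points $y^r_b$, one for each bin of $G_r$. For (a), set $S^r_{ib}=\mathbf1[G_r(i)=b]$. Each source point is similar to exactly one point of each target, so $F(w)=\operatorname{val}(w)$. In the \textsc{Yes} case, uniform weights on the $k$ chosen points give the largest possible value $1$.

For (b), set $d(x_i,y^r_b)=3-2S^r_{ib}$. Put distance $2$ between distinct source points and between distinct target points. This is a metric, and $B(w)=1+(3^p-1)(1-\operatorname{val}(w))$. Both parts follow.\qed

\medskip\noindent\textbf{Remark.} The threshold in (a) also holds for the similarities $\beta-C$ of \cite{SPOT} with squared Euclidean cost. Take the points $y^r_b$ orthonormal and put $x_i=\sum_ry^r_{G_r(i)}$. Then $\|x_i-y^r_b\|^2=N+1-2S^r_{ib}$, and we choose $\beta$ to exceed $N+1$ by a sufficiently small constant.

\subsection{Proof of Corollary~\ref{cor:free}}
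We use the sampling argument of \cite{IKI94}. Let $s=\lceil3/\eps\rceil$, and let the source set consist of all averages of $s$ target points, with repetitions allowed. It has at most $n^s$ elements.

Consider any distribution with at most $k$ atoms, of weights $w_i>0$, together with its optimal plans $\gamma^r$. Atom $i$ serves the probability distribution $\nu_i$ that gives mass $\lambda_r\gamma^r_{ij}/w_i$ to $y^r_j$. It pays at least $w_i\Var(\nu_i)$, where $\Var(\nu_i)$ is the mean squared distance from the mean of $\nu_i$. If the atom is moved to the average of $s$ independent samples from $\nu_i$, it pays $(1+1/s)w_i\Var(\nu_i)$ in expectation. Some source point therefore pays at most this amount. Hence $B_k^*$ for this source set is at most $1+\eps/3$ times the free-support optimum. Apply Theorem~\ref{thm:cost} with accuracy $\eps/3$, and note that $(1+\eps/3)^2\le1+\eps$.\qed

\end{document}
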